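# How much can the fluid formulation gain? Instance-wise lower bounds for decomposable Markov decision processes with noisy transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Mišić (2016) bound the value of a discounted decomposable Markov decision process by a hierarchy of fluid problems, each at least as tight as approximate linear optimization (ALO). We prove inequalities in the opposite direction. If all self-transition probabilities are positive, the infinite fluid bound is exact at a state only when the ALO bound is already exact there.

Suppose further that all component transition probabilities are at least $\delta$, and that there are $M$ components, $N$ actions and discount factor $\beta$. Then the amount by which the whole hierarchy improves on ALO is at most $4\delta^{-\min(M,N+1)}(1-\beta)/\beta$ times the gap that it leaves. This is sharp within a factor of four when $M\le N$ and $M\beta(1-\delta)\ge1$. For bounded component rewards, the factor $4\delta^{-\min(M,N+1)}$ can be replaced by $7/\delta$, at the cost of an additive term proportional to $\log N$. For the improvement obtained after the first fluid period, it can be replaced, at fixed $\delta$, by a polynomial in $N$, and by a constant for restless bandits that activate one arm per period.

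## 1. Introduction

A decomposable Markov decision process (MDP) consists of components that move independently under a common action and earn additive rewards. Its state space is exponential in the number of components, so policies are usually judged against a tractable upper bound on the optimal value $J^*$. The standard bound, which we denote by $Z_0$, comes from ALO with an additive value function.

Bertsimas and Mišić (2016), henceforth BM, tighten this bound by modeling the first $T$ periods separately. Together with the infinite fluid value $Z^*$, this gives
$$J^*\le Z^*\le\cdots\le Z_2\le Z_1\le Z_0 .$$
They show that $Z^*=J^*$ when an optimal fluid solution can be achieved by a policy, and that their heuristic is optimal when this holds at every state. They also give a numerical instance with $Z^*>J^*$.

These results leave open how the ALO gap divides into the part that the hierarchy removes, $Z_0-Z^*$, and the part that remains, $Z^*-J^*$. One might hope for many problems in which the first part is large and the second is negligible. We show that noise in the transitions limits this on every instance. Our contributions are as follows.

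1. **Exactness.** If an optimal policy can return to the initial state at all large times, then the fluid bound is exact there if and only if the ALO bound is. If all transition probabilities are positive and at least two components have more than one state, then for almost every reward array, exactness holds only when a single action is optimal in every state.

2. **A reverse inequality.** If all transition probabilities are at least $\delta$, the part removed is at most $4\delta^{-\min(M,N+1)}(1-\beta)/\beta$ times the part that remains. The factor does not depend on the rewards and vanishes as $\beta\to1$.

3. **Large systems.** With $\delta$, $\beta$ and the range of the component rewards fixed, the two gaps agree up to a constant factor and an additive $O(\log N)$ term, whatever the number of components.

4. **Longer horizons.** For fixed $\delta$ and $\beta$, the first fluid period can shrink the gap by a factor exponential in $N$. All later periods together can shrink it only by a polynomial factor. For restless bandits with $K$ activations, this second factor is $e^{O(K)}$ regardless of the number of arms, and exponential growth in $K$ does occur.

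Section 2 reviews related work and Section 3 defines the formulations. Section 4 states the results, Section 5 applies them to bandits, and Section 6 concludes. Proofs and examples are in the companion that follows the references.

## 2. Literature review

**Comparisons of relaxations.** The ALO approach is developed by de Farias and Van Roy (2003). Adelman and Mersereau (2008) show that it is at least as tight as the Lagrangian relaxation of a weakly coupled MDP. BM prove that it equals an alternate Lagrangian relaxation (ALR). Brown and Zhang (2023) bound the difference between the ALO and Lagrangian values through integrality gaps of separation problems. Their question is the closest to ours, but it compares two relaxations with each other. We bound the benefit of time dependence by the distance that remains to the true optimum. A related way of adding time dependence is the iterated Bellman inequality of Wang et al. (2015).

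**Fluid bounds for large systems.** When budgets grow with the number of components, time-dependent relaxations are asymptotically tight and stationary ones need not be (Brown and Zhang 2022, Zhang and Frazier 2022). Under nondegeneracy, the finite-horizon fluid gap can be exponentially small (Gast et al. 2021); our last example uses this effect. The lower bounds on relaxation gaps that we know of concern specially constructed instances (e.g., Guha et al. 2010, Yan et al. 2024). Ours hold for every reward array under conditions on the transitions.

**Steering to a stationary solution.** For average rewards, Yan (2024) shows under a reachability condition that the fluid control problem attains the stationary value. His method splits off a portion of mass that follows the stationary solution. We borrow this idea in Theorem 1. With discounting, that portion must grow geometrically and be supplied from the initial state. Our proofs also use Doeblin's splitting of a transition kernel, standard exponential moment bounds, and the inequality of Harris (1960).

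## 3. Methodology

### 3.1. Problem definition

There are $M$ components with finite state spaces $\mathcal S^m$, and a set $\mathcal A$ of $N$ actions. Under action $a$, component $m$ in state $k$ earns $g^m_{ka}$ and moves to state $j$ with probability $p^m_{kja}$, independently of the other components. Let $\mathcal S=\prod_m\mathcal S^m$ and $g(s,a)=\sum_m g^m_{s^ma}$. The discount factor is $\beta\in(0,1)$, and we write
$$H=\frac{\beta}{1-\beta}.$$
Rewards are nonnegative. This loses no generality, because adding a constant to the rewards shifts all values equally.

For $\delta\in(0,1/2]$, we call the instance **$\delta$-noisy** if $p^m_{kja}\ge\delta$ for all $m,k,j,a$.

Let $\Delta$ be the product of the probability simplices on the sets $\mathcal S^m$. We identify states with vertices of $\Delta$. Additive functions $\sum_mV^m(s^m)$ on $\mathcal S$ then correspond to affine functions on $\Delta$. We write $p(s,a)\in\Delta$ for the marginals of the next state.

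### 3.2. Fluid formulations

Let $\mathcal U$ be the set of nonnegative arrays $u=(u^m_{ka})$ such that $\sum_ku^m_{ka}=A_a$ for all $m$ and $a$, for some probability vector $A$. Define the linear maps
$$(Du)^m_k=\sum_a u^m_{ka},\qquad (Pu)^m_j=\sum_{k,a}p^m_{kja}u^m_{ka},\qquad g(u)=\sum_{m,k,a}g^m_{ka}u^m_{ka}.$$
For $x\in\Delta$, the infinite fluid value and the stationary value are
$$Z^*(x)=\max\Big\{\sum_{t\ge1}\beta^{t-1}g(u_t):\ u_t\in\mathcal U,\ Du_1=x,\ Du_{t+1}=Pu_t\Big\},\tag{1}$$
$$Z_0(x)=\max\Big\{\frac{g(z)}{1-\beta}:\ z\in\mathcal U,\ Dz=(1-\beta)x+\beta Pz\Big\}.\tag{2}$$
The finite fluid value $Z_T(x)$ is the maximum of $\sum_{t\le T}\beta^{t-1}g(u_t)+\beta^TZ_0(Pu_T)$ under the constraints of (1). All maxima are attained, by compactness.

Up to scaling, (2) is the dual of the ALR. By Theorem 2 of BM, $Z_0(s)$ therefore equals the ALO value
$$\min\{U(s):\ U\text{ additive},\ U(s')\ge g(s',a)+\beta U(p(s',a))\ \text{ for all } s',a\}.\tag{3}$$
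The inequality $Z^*\le Z_T$ follows by replacing the tail of a solution of (1) with its discounted average. The other inequalities in the chain of Section 1 are Propositions 2 and 4 and Theorem 3 of BM.

## 4. Comparisons to the stationary bound

### 4.1. Exactness

Our first result does not require a noisy instance.

**Theorem 1.** *Suppose that some optimal stationary policy, started at $s$, is in state $s$ with positive probability at every sufficiently large time. Then $Z^*(s)=J^*(s)$ if and only if $Z_0(s)=J^*(s)$. In particular, this holds at every state if $p^m_{kka}>0$ for all $m,k,a$.*

The conclusion can fail when $s$ is never revisited, and also when it is revisited periodically (Section EC.2.1). With positive transitions, we can describe the exact instances.

**Corollary 1.** *Suppose that all transition probabilities are positive.*

*(a) The following are equivalent: $Z^*(s)=J^*(s)$ for some $s$; $J^*$ is additive; $Z_0(s)=J^*(s)$ for all $s$. When they hold, every optimal solution of (3) equals $J^*$ on $\mathcal S$.*

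*(b) Fix $\beta$ and the transitions, and suppose that at least two components have more than one state. For Lebesgue-almost every array $(g^m_{ka})$, the conditions in (a) hold if and only if one action is optimal in every state.*

Thus, on an instance with positive transitions, whenever the optimality theorem of BM applies, the greedy policy from a single ALO problem is optimal too.

### 4.2. A reverse inequality

We next quantify how much of the gap must remain.

**Theorem 2.** *Let $d=\min(M,N+1)$. In a $\delta$-noisy instance, for every $s\in\mathcal S$ and $x\in\Delta$,*
$$Z_0(x)-Z^*(x)\le\frac{4}{H\delta^{d}}\,\big(Z^*(s)-J^*(s)\big).$$
*Consequently, for every horizon $T$,*
$$Z_T(s)-J^*(s)\ \ge\ \frac{H\delta^d}{4+H\delta^d}\,\big(Z_0(s)-J^*(s)\big).$$

The gap that remains at any one state therefore limits the improvement at all states. For fixed $\delta$ and $d$, the fraction of the ALO gap that the hierarchy can close is $O(1-\beta)$ as $\beta\to1$, uniformly over instances.

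Section EC.2.2 gives instances whose ratio of improvement to remaining gap is exactly $1/(H\delta^{\min(M,N)})$, provided that $\min(M,N)\beta(1-\delta)\ge1$. In that range, Theorem 2 is sharp within a factor of $4$ for $M\le N$, and within $4/\delta$ for $M>N$.

### 4.3. Large systems

The exponential factor in Theorem 2 disappears if we allow an additive term that does not depend on $M$.

**Theorem 3.** *In a $\delta$-noisy instance with all $g^m_{ka}\in[0,\gamma]$, for every $s$,*
$$Z_0(s)-Z^*(s)\le\frac7\delta\left(\frac{Z^*(s)-J^*(s)}{H}+\frac{4\gamma\ln N}{(1-\beta)^2}\right).$$

Consider a sequence of such instances with $\beta,\delta,\gamma$ fixed and $\ln N=o(M)$. The fluid gap is then $o(M)$ if and only if the ALO gap is $o(M)$. On noisy instances, the asymptotic advantage of time-dependent relaxations described in Section 2 thus requires exponentially many actions. Section EC.2.3 shows that both the coefficient of order $1/\delta$ and the term of order $\ln N$ are needed.

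### 4.4. Horizons beyond the first period

In the instances that make Theorem 2 sharp, the entire improvement is obtained at $T=1$. Later periods cannot reproduce an effect of that size.

A *template* assigns a reward vector and a transition matrix to each component. Suppose there are $N_0$ templates such that every action agrees with one of them on all but at most $K$ components. We then say that the action set has **width** at most
$$\omega=K+\ln(2N_0).$$
Taking the actions themselves as templates shows that $\omega=\ln(2N)$ is always valid.

**Theorem 4.** *In a $\delta$-noisy instance of width at most $\omega$, for every $s$,*
$$Z_1(s)-Z^*(s)\le\frac{\delta^{-8\omega/\delta^3}}{H}\,\big(Z^*(s)-J^*(s)\big).$$

For fixed $\delta$, the numerator is a polynomial in $N$. We have not optimized its dependence on $\delta$. Section EC.2.4 shows that growth exponential in $\omega$, and polynomial in $N$, occurs already at $\delta=1/4$.

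## 5. Application to multiarmed bandit problems

In the bandit problems of BM, one of $M$ arms is activated in each period, so $N=M$. By their Proposition 9, $Z_0$ is then the first-order bound of Bertsimas and Niño-Mora (2000).

**Regular bandits.** Passive arms do not move, so Theorem 1 applies whenever the active transition matrices have positive diagonals. The infinite fluid bound is then exact precisely when the first-order bound is. The three-arm counterexample of BM belongs to this class.

**Restless bandits.** If at most $K$ arms are activated per period, the all-passive template gives width at most $K+\ln2$. For a $\delta$-noisy bandit with $K=1$, Theorem 4 yields, for every $T\ge1$,
$$Z_T(s)-J^*(s)\ \ge\ \frac{H}{H+\delta^{-14/\delta^3}}\,\big(Z_1(s)-J^*(s)\big).$$
The constant is independent of the rewards and of the number of arms. By Section EC.2.2, no such constant exists if $Z_1$ is replaced by $Z_0$.

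## 6. Conclusion

On noisy instances, the fluid hierarchy can improve on ALO only in proportion to the error that it retains. Three limitations should be noted. First, apart from Corollary 1, our results concern bounds, and they do not limit the advantage of the re-solved fluid policy. Second, the constants deteriorate as $\delta\to0$, and large gains remain possible on nearly deterministic problems. Third, for $M>N$, we have located the best exponent in Theorem 2 only between $N$ and $N+1$.

---

# Electronic companion

## EC.1. Proofs

### EC.1.1. Proof of Theorem 1

Since $J^*\le Z^*\le Z_0$, it suffices to assume $\eta=Z_0(s)-J^*(s)>0$ and construct a solution of (1) with value above $J^*(s)$. Let $z$ be optimal in (2) and put $\nu=Pz$. Then
$$Dz=(1-\beta)s+\beta\nu,\qquad g(z)=(1-\beta)Z_0(s).$$

We first show that a positive multiple of $\nu$ can be reached. Let $E$ be the set of states of component $m$ that cannot be reached from $s^m$ under any actions. Mass enters $E$ only from $E$, so $\nu^m(E)\le(Dz)^m(E)=\beta\nu^m(E)$. Hence $\nu^m(E)=0$.

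By hypothesis, component $m$ can return to $s^m$ in any sufficiently large number of steps. It can therefore reach each state outside $E$ in any sufficiently large number of steps. So there are a time $\tau\ge2$ and a constant $c\in(0,1]$ with two properties:

- Under independent uniformly random actions, the marginals $y$ at time $\tau$ satisfy $y\ge c\nu$.
- The optimal policy is at $s$ with positive probability at every time $t\ge\tau$.

Fix an integer $n\ge1$ and then a small $\epsilon>0$. Our solution is the sum of three flows.

1. Mass $\epsilon\beta/c$ uses random actions until time $\tau$, when it passes $\epsilon\beta\nu$ to the third flow. The remainder is nonnegative and has the same total mass in every component. It uses a fixed action from then on.

2. Mass $1-\epsilon\beta/c$ follows the optimal policy. At time $\tau+i$, for $0\le i<n$, it passes to the third flow a mass $\epsilon(1-\beta)\beta^{-i}$ of the trajectories that are then at $s$. This much mass is available when $\epsilon$ is small enough.

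3. The third flow equals $\epsilon\beta^{-i}z$ at time $\tau+i$, for $0\le i<n$. It uses a fixed action afterwards.

At time $\tau+i$, the third flow requires the marginals
$$\epsilon\beta^{-i}Dz=\epsilon(1-\beta)\beta^{-i}s+\epsilon\beta^{-(i-1)}\nu .$$
The first term is supplied by the second flow. The second term is supplied by the first flow if $i=0$, and is the third flow's own output otherwise. The sum of the flows is therefore feasible for (1).

Each unit of mass removed from the second flow at time $t$ forfeits $\beta^{t-1}J^*(s)$. Since rewards are nonnegative, the total value is at least
$$J^*(s)+\epsilon\Big[n\beta^{\tau-1}(1-\beta)\eta-\frac{\beta}{c}J^*(s)\Big].$$
The bracket is positive for large $n$. $\square$

### EC.1.2. Proof of Corollary 1

**Part (a).** Suppose that $Z^*(s)=J^*(s)$, and let $U$ be optimal in (3). By Theorem 1, $U(s)=J^*(s)$. Feasibility gives $U\ge J^*$ everywhere. It also gives
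$$0=U(s)-J^*(s)\ge\beta\,\mathbb E[U(s')-J^*(s')],$$
where $s'$ is the next state under an optimal action. Since $s'$ has full support, $U=J^*$, and so $J^*$ is additive.

If $J^*$ is additive, it is feasible in (3), so $Z_0=J^*$ at every state. This in turn forces $Z^*=J^*$.

**Part (b).** A constant policy has an additive value function, which proves one direction. For the other, fix a nonconstant deterministic stationary policy $\pi$. The real arrays $g$ for which its value $J^\pi$ is additive form a linear subspace. There are finitely many such policies, so it suffices to show that this subspace is proper.

Suppose it is not. Let $\mathcal G$ be the space of all functions $s\mapsto g(s,\pi(s))$, and let $P_\pi$ be the transition matrix of $\pi$. Each member of $\mathcal G$ equals $(I-\beta P_\pi)J^\pi$ with $J^\pi$ additive. Thus $\dim\mathcal G$ is at most the dimension of the space of additive functions. Action-independent rewards show that $\mathcal G$ contains that space, so the two are equal.

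An additive function that depends on two components takes at least three values. For some $a$, the indicator $\mathbb I\{\pi(s)=a\}\in\mathcal G$ is nonconstant, so it depends on exactly one component $m$. Choose $m'\ne m$ with at least two states, and choose $k\in\mathcal S^{m'}$. Then $\mathbb I\{\pi(s)=a\}\,\mathbb I\{s^{m'}=k\}$ belongs to $\mathcal G$, takes two values and depends on two components. This is a contradiction. $\square$

### EC.1.3. Preliminaries for Theorems 2–4

For the rest of Section EC.1, the instance is $\delta$-noisy. We call the initial state $s_1$ and put $L=Z^*(s_1)-J^*(s_1)$.

Let $\Delta_\delta$ be the set of points of $\Delta$ whose coordinates are all at least $\delta$. It contains $P\mathcal U$ and lies in the relative interior of $\Delta$. For every $y\in\Delta_\delta$ and $x\in\Delta$,
$$y=\delta x+(1-\delta)x'\quad\text{for some }x'\in\Delta.\tag{EC.1}$$

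For a bounded sequence $f=(f_t)$, write $\langle f\rangle=\sum_{t\ge2}\beta^{t-1}f_t$. If $f\ge0$ and $\theta\in(0,1]$, summing over $t$ shows that
$$f_t\le h_t+\beta(1-\theta)f_{t+1}\ \text{ for all }t\ge2\quad\Longrightarrow\quad\theta\langle f\rangle\le\langle h\rangle.\tag{EC.2}$$

The function $Z^*$ is bounded, nonnegative and concave, and it satisfies
$$Z^*(x)=\max\{g(u)+\beta Z^*(Pu):\ u\in\mathcal U,\ Du=x\}.\tag{EC.3}$$
A *tangent at $x$* is an affine function $V\ge Z^*$ on $\Delta$ with $V(x)=Z^*(x)$. Every point of $\Delta_\delta$ has a tangent. Let $\mathcal T$ be the set of all tangents at points of $\Delta_\delta$. By (EC.1), each $V\in\mathcal T$ satisfies $0\le V\le\sup Z^*/\delta$.

**Lemma EC.1.** *For each $V\in\mathcal T$, there is $V_+\in\mathcal T$ with $V(Du)\ge g(u)+\beta V_+(Pu)$ for all $u\in\mathcal U$. There is also $V_2\in\mathcal T$ with $Z^*(s_1)\ge g(s_1,a)+\beta V_2(p(s_1,a))$ for all $a$.*

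*Proof.* Let $V$ be tangent at $x$, and let $u^*$ attain (EC.3) at $x$. On $P\mathcal U$, define the convex function
$$h(y)=\beta^{-1}\min\{V(Du)-g(u):\ u\in\mathcal U,\ Pu=y\}.$$
By (EC.3), $h\ge Z^*$ on $P\mathcal U$, with equality at $Pu^*$.

If a convex function dominates a concave one and the relative interiors of their domains meet, then some affine function lies between them. This is a form of Fenchel duality (Rockafellar 1970, Theorem 31.1). It applies here because $P\mathcal U\subseteq\Delta_\delta$. We obtain an affine $V_+$ with $V_+\ge Z^*$ on $\Delta$ and $V_+\le h$ on $P\mathcal U$. This function is tangent at $Pu^*$ and satisfies the required inequality.

For the second claim, repeat the argument over $\{u\in\mathcal U:Du=s_1\}$, with $Z^*(s_1)$ in place of $V(Du)$. $\square$

Starting from $V_2$, put $V_{t+1}=(V_t)_+$, and let $x_t\in\Delta_\delta$ be a point at which $V_t$ is tangent. For $t\ge2$, define
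$$F_t=V_t-Z^*,\qquad R_t=\max_{\Delta}F_t,\qquad X_t(s,a)=V_t(s)-g(s,a)-\beta V_{t+1}(p(s,a)).$$
Define $X_1(s_1,a)$ by the same formula, with $Z^*(s_1)$ as its first term. All the slacks $X_t$ are nonnegative. The function $F_t$ is convex and nonnegative, vanishes at $x_t$, and attains its maximum at a vertex. By (EC.3),
$$F_t(s)\le X_t(s,a)+\beta F_{t+1}(p(s,a))\quad\text{for all }s,a.\tag{EC.4}$$

For any policy $\pi$ with trajectory $(s_t,a_t)$, telescoping gives
$$Z^*(s_1)-J^\pi(s_1)=\sum_{t\ge1}\beta^{t-1}\,\mathbb E X_t(s_t,a_t).\tag{EC.5}$$
Let $\varepsilon_t=\mathbb EX_t(s_t,a_t)$ under an optimal policy. Then $\langle\varepsilon\rangle\le L$.

For fixed $t\ge2$, the slack is additive in $s$, so we may write
$$X_t(s,a)=c_a+\sum_mX^m_a(s^m).\tag{EC.6}$$
Here $X^m_a(k)$ is $V^m_t(k)-g^m_{ka}-\beta\sum_jp^m_{kja}V^m_{t+1}(j)$ minus its minimum over $k$, and $c_a=\min_sX_t(s,a)$. All terms in (EC.6) are nonnegative.

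We will use the following **coupling** twice. Fix $t\ge2$ and a state $s^*$, and condition on $(s_{t-1},a_{t-1})$. The components of $s_t$ are then independent, and each agrees with $s^*$ with probability at least $\delta$. Hence there are independent Bernoulli$(\delta)$ variables $\xi_m$ such that $\xi_m=1$ implies $s^m_t=s^{*m}$. Harris's inequality states that for nonnegative increasing functions of $\xi$, the expectation of the product is at least the product of the expectations.

The next lemma connects the tangents to the stationary bound.

**Lemma EC.2.** *For each $x\in\Delta$, there is $\nu\in\Delta_\delta$ such that*
$$H\big(Z_0(x)-Z^*(x)\big)\le2\sum_{t\ge2}\beta^{t-1}\max\{F_t(x),F_t(\nu)\}\le2\langle R\rangle.$$

*Proof.* Let $z$ be optimal in (2) and put $\nu=Pz$. Lemma EC.1 with $u=z$ gives
$$(1-\beta)V_t(x)+\beta V_t(\nu)\ge(1-\beta)Z_0(x)+\beta V_{t+1}(\nu).$$
Equivalently, for every $t\ge2$,
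$$Z_0(x)-Z^*(x)\le F_t(x)+H\big(F_t(\nu)-F_{t+1}(\nu)\big).$$
Multiply by $w_t=\beta^{t-1}(1-\beta^{t-1})$ and sum by parts. Since $w_1=0$ and $\sum_tw_t=H/(1+\beta)$,
$$\frac{H}{1+\beta}\big(Z_0(x)-Z^*(x)\big)\le\sum_{t\ge2}\big[w_tF_t(x)+H(w_t-w_{t-1})F_t(\nu)\big].$$
Finally, $H(w_t-w_{t-1})\le H\beta^{t-1}(\beta^{t-2}-\beta^{t-1})=\beta^{2t-2}$ and $w_t+\beta^{2t-2}=\beta^{t-1}$. The claim follows because $F_t\ge0$. $\square$

It remains to bound $\langle R\rangle$, which we first do in terms of the loss of a policy.

**Lemma EC.3.** *Let either $\pi$ be an optimal deterministic stationary policy and $\theta=\delta^M$, or $\pi$ be a fixed sequence of actions and $\theta=\delta$. Then*
$$\theta\langle R\rangle\le2\big(Z^*(s_1)-J^\pi(s_1)\big).$$

*Proof.* For $t\ge2$, let $J_t(s)$ be the value of following $\pi$ from state $s$ at time $t$. Write
$$V_t(s)-J_t(s)=b_t+C_t(s),\qquad\text{where }\min_sC_t(s)=0.$$
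Put $\bar C_t=\max_sC_t(s)$, $b_1=Z^*(s_1)-J^\pi(s_1)$ and $e_t=b_t-\beta b_{t+1}$. These sequences are bounded, and $\sum_{t\ge1}\beta^{t-1}e_t=b_1$.

Let $\mathbb E_x$ denote expectation under the product measure with marginals $x$. If $\pi$ takes action $a$ in state $s$ at time $t$, and $p=p(s,a)$, then
$$e_t+C_t(s)=X_t(s,a)+\beta\,\mathbb E_pC_{t+1}.\tag{EC.7}$$
This also holds for $t=1$ and $s=s_1$, with $C_1(s_1)=0$.

For every $x\in\Delta$, there is a probability measure $\rho$ on $\mathcal S$, with marginals $\bar\rho$, such that
$$p=\theta x+(1-\theta)\bar\rho,\qquad\mathbb E_pC_{t+1}=\theta\,\mathbb E_xC_{t+1}+(1-\theta)\,\mathbb E_\rho C_{t+1}.\tag{EC.8}$$
In the first case of the lemma, every next state has probability at least $\theta$, so we can subtract $\theta$ times the product measure of $x$ and renormalize. In the second case, $C_{t+1}$ is additive, and (EC.8) follows from (EC.1).

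Apply (EC.8) with $x$ a state that maximizes $C_{t+1}$. This gives $\mathbb E_pC_{t+1}\ge\theta\bar C_{t+1}$. Evaluating (EC.7) where $C_t$ vanishes yields $e_t\ge\beta\theta\bar C_{t+1}\ge0$ for all $t\ge1$. Therefore $\theta\langle\bar C\rangle\le b_1$ and $\langle e\rangle\le b_1$.

Next, put $\psi_t=\max_s(F_t(s)-C_t(s))\ge0$, and apply (EC.8) with $x=x_{t+1}$. Since $F_{t+1}$ is convex and vanishes at $x_{t+1}$,
$$F_{t+1}(p)\le(1-\theta)\,\mathbb E_\rho F_{t+1}\le(1-\theta)\psi_{t+1}+\mathbb E_pC_{t+1}.$$
Combining this with (EC.4) and (EC.7) gives $\psi_t\le e_t+\beta(1-\theta)\psi_{t+1}$. By (EC.2), $\theta\langle\psi\rangle\le b_1$. The lemma follows from $R_t\le\psi_t+\bar C_t$. $\square$

### EC.1.4. Proof of Theorem 2

By Lemma EC.2, it suffices to show that $\delta^d\langle R\rangle\le2L$. Lemma EC.3 gives this for the exponent $M$, so we turn to the exponent $N+1$.

Fix $t\ge2$, and let $r_t=\max_s\min_aX_t(s,a)$ be attained at $s^*$. We claim that
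$$\varepsilon_t\ge\delta^Nr_t.\tag{EC.9}$$
We may assume $r_t>0$. With the coupling of Section EC.1.3, define
$$f_a(\xi)=\frac{c_a+\sum_m\xi_mX^m_a(s^{*m})}{X_t(s^*,a)}.$$
Each $f_a$ is increasing, takes values in $[0,1]$ and has mean at least $\delta$. Moreover,
$$\min_aX_t(s_t,a)\ge r_t\min_af_a(\xi)\ge r_t\prod_af_a(\xi).$$
Harris's inequality now gives (EC.9).

By (EC.1), convexity and $F_{t+1}(x_{t+1})=0$, we have $F_{t+1}\le(1-\delta)R_{t+1}$ on $\Delta_\delta$. Thus (EC.4) gives $R_t\le r_t+\beta(1-\delta)R_{t+1}$. By (EC.2) and (EC.9),
$$\delta^{N+1}\langle R\rangle\le\delta^N\langle r\rangle\le\langle\varepsilon\rangle\le L.$$
This proves the first inequality of the theorem. For the second, take $x=s_1$, add $L$ to both sides, and use $Z_T\ge Z^*$. $\square$

### EC.1.5. Proof of Theorem 3

We will find a fixed action sequence whose loss is comparable to $L$, and then apply the second case of Lemma EC.3. We may assume $\gamma>0$.

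**Step 1: each component contributes a bounded slack.** Let $x\in\Delta_\delta$, and obtain $x'$ by moving mass $\delta$ from state $k$ to state $j$ in component $m$. Take an optimal solution of (1) at $x$. Its $m$th block is the sequence of state-action laws of one chain under a randomized Markov policy.

Choose an event of probability $\delta$, determined at time 1, on which this chain starts at $k$. On that event, substitute a second chain that starts at $j$, receives the same actions and makes independent transitions. The action marginals are unchanged, so the resulting laws, together with the other blocks, are feasible at $x'$. Hence
$$Z^*(x')\ge Z^*(x)-\frac{\delta\gamma}{1-\beta}.$$
A tangent $V$ at $x$ therefore satisfies $V^m(k)-V^m(j)\le\gamma/(1-\beta)$ for all $m,k,j$. It follows that in (EC.6),
$$0\le X^m_a\le\gamma+\frac{(1+\beta)\gamma}{1-\beta}=\frac{2\gamma}{1-\beta}=:\sigma.$$

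**Step 2: comparison with fixed sequences.** Generate the transitions by random maps $\mathcal S^m\times\mathcal A\to\mathcal S^m$, independent across components and periods. This places the trajectories $s^{\mathbf a}_t$ of all action sequences $\mathbf a$ on one probability space. Put
$$Y_t(\mathbf a)=X_t(s^{\mathbf a}_t,a_t),\qquad\mu_t(\mathbf a)=\mathbb EY_t(\mathbf a),\qquad\kappa=1-1/e.$$

For $t\ge2$, the variable $Y_t(\mathbf a)$ is a nonnegative constant plus a sum of independent variables in $[0,\sigma]$. Since $e^{-y}\le1-\kappa y$ on $[0,1]$,
$$\mathbb E\exp\big((\kappa\mu_t(\mathbf a)-Y_t(\mathbf a))/\sigma\big)\le1.$$
Only the first $t$ actions matter. Summing over their $N^t$ choices and using Jensen's inequality, we get
$$\mathbb E\max_{\mathbf a}\big(\kappa\mu_t(\mathbf a)-Y_t(\mathbf a)\big)\le\sigma t\ln N.$$

Let $\mathbf a^*$ be the random sequence selected by the optimal policy. Then $\kappa\,\mathbb E\mu_t(\mathbf a^*)\le\varepsilon_t+\sigma t\ln N$ for $t\ge2$, and $\mathbb E\mu_1(\mathbf a^*)=\varepsilon_1$. We sum with weights $\beta^{t-1}$, using (EC.5) and $\sum_{t\ge2}t\beta^{t-1}\le2H/(1-\beta)$. This shows that some fixed sequence $\mathbf a$ satisfies
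$$\kappa\big(Z^*(s_1)-J^{\mathbf a}(s_1)\big)\le L+\frac{4H\gamma\ln N}{(1-\beta)^2}.$$

Lemmas EC.2 and EC.3 give
$$H\big(Z_0(s_1)-Z^*(s_1)\big)\le\frac4\delta\big(Z^*(s_1)-J^{\mathbf a}(s_1)\big).$$
The theorem follows because $4/\kappa<7$. $\square$

### EC.1.6. Proof of Theorem 4

Inequality (EC.9) loses a factor of $\delta$ for every action. We first show that less is lost when the slacks of all actions dominate one common additive function. We then take that function to be a difference of two tangents.

For additive $W$, let $\operatorname{sp}W=\max W-\min W$. This is the sum of the ranges of its components.

**Lemma EC.4.** *Let $q=\lceil2\omega/\delta\rceil$, let $\ell\ge1$ be an integer, and let $t\ge2$. Suppose that $W$ is additive, $\lambda\in\mathbb R$, and $X_t(s,a)\ge W(s)-\lambda$ for all $s,a$. Then*
$$\varepsilon_t\ge\frac{\delta^{\ell+1}}6\Big(\max W-\frac q\ell\operatorname{sp}W-\lambda\Big).$$

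*Proof.* Let $s^*$ maximize $W$, and use the coupling of Section EC.1.3. Put $y_{am}=X^m_a(s^{*m})$. Define weights for each template by the same formula, using its rewards and transitions. The weights of each action then agree with those of some template in all but at most $K$ components.

For each template, order the components by decreasing weight. Since $\mathbb Ee^{\delta/2-\xi_m}\le1$, the partial products of $e^{\delta/2-\xi_m}$ in this order form a nonnegative supermartingale. The probability that they ever reach $2N_0$ is at most $1/(2N_0)$. Hence, with probability at least $1/2$, every initial segment $Q$ of every template's order satisfies
$$\sum_{m\in Q}(\xi_m-\delta/2)\ge-\ln(2N_0).\tag{EC.10}$$

Let $B$ consist of the $\ell$ components on which $W$ has the largest range, or of all components if $M\le\ell$. Each component outside $B$ has range at most $\operatorname{sp}W/\ell$. The event (EC.10) is increasing in $\xi$. By Harris's inequality, with probability at least $\delta^\ell/2$, both (EC.10) holds and $\xi_m=1$ for all $m\in B$. We work on this event and fix any action $a$.

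For $v>0$, the set $I_v=\{m:y_{am}>v\}$ differs from an initial segment in at most $K$ elements. Therefore
$$\sum_{m\in I_v}\xi_m\ge\Big(\frac\delta2|I_v|-\omega\Big)^+\ge\frac\delta2\big(|I_v|-q\big)^+.$$
Let $B_a$ consist of the $q$ components with the largest $y_{am}$, or of all components if $M\le q$. Integrating over $v$ gives
$$X_t(s_t,a)\ge\sum_m\xi_my_{am}\ge\frac\delta2\sum_{m\notin B_a}y_{am}.$$

Let $s'$ agree with $s_t$ on $B_a$ and with $s^*$ elsewhere. Then
$$X_t(s',a)\le X_t(s_t,a)+\sum_{m\notin B_a}y_{am}\le\frac3\delta X_t(s_t,a).$$
On the other hand, $s'$ differs from $s^*$ in at most $q$ components, all outside $B$. Thus
$$X_t(s',a)\ge W(s')-\lambda\ge\max W-\frac q\ell\operatorname{sp}W-\lambda.$$
These two inequalities hold for all $a$ simultaneously, on an event of probability at least $\delta^\ell/2$. Off that event the slack is nonnegative, and the lemma follows. $\square$

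We now prove the theorem. Define
$$\phi_t=\sup_{V\in\mathcal T}\ \max_\Delta\,(V_t-V).$$
This sequence is bounded and nonnegative. Taking $V$ tangent at $y$ shows that
$$F_t(y)\le\phi_t\quad\text{for all }y\in\Delta_\delta.\tag{EC.11}$$

Fix $V\in\mathcal T$, tangent at $y\in\Delta_\delta$. Put $W=V_t-V$ and $W_+=V_{t+1}-V_+$, with $V_+$ from Lemma EC.1. We make two observations.

- We have $W(y)=F_t(y)\ge0$, and $y$ gives every component state mass at least $\delta$. Hence $\delta\operatorname{sp}W\le\max W-W(y)\le\max W$.
- We have $W_+(x_{t+1})\le0$. By (EC.1), $W_+\le(1-\delta)\phi_{t+1}$ on $\Delta_\delta$.

Since $V(s)\ge g(s,a)+\beta V_+(p(s,a))$, the second observation gives
$$X_t(s,a)\ge W(s)-\beta W_+(p(s,a))\ge W(s)-\beta(1-\delta)\phi_{t+1}.$$

Apply Lemma EC.4 with $\ell=\lceil2q/\delta^2\rceil$. By the first observation, $(q/\ell)\operatorname{sp}W\le(\delta/2)\max W$. Taking the supremum over $V$, we obtain
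$$(1-\delta/2)\,\phi_t\le6\delta^{-\ell-1}\varepsilon_t+\beta(1-\delta)\phi_{t+1}.$$
Summing with weights $\beta^{t-1}$ gives $\langle\phi\rangle\le12\delta^{-\ell-2}L$. By Lemma EC.2 and (EC.11),
$$H\big(Z_0(x)-Z^*(x)\big)\le24\,\delta^{-\ell-2}L\quad\text{for all }x\in\Delta_\delta.\tag{EC.12}$$

Let $u$ attain $Z_1(s_1)=g(u)+\beta Z_0(Pu)$. By (EC.3),
$$Z_1(s_1)-Z^*(s_1)\le\beta\big(Z_0(Pu)-Z^*(Pu)\big),$$
and (EC.12) applies because $Pu\in\Delta_\delta$.

It remains to simplify the constant. Since $\omega\ge\ln2$ and $\delta\le1/2$, we have $q\le3\omega/\delta$, $\ell\le6\omega/\delta^3+1$ and $24\le\delta^{-5}$. The total exponent of $1/\delta$ is at most $6\omega/\delta^3+8\le8\omega/\delta^3$. $\square$

## EC.2. Examples to show the limits of the results

In all the examples, components have states $\{0,1\}$, start in state $0$, and move independently of the action. All values refer to this initial state.

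### EC.2.1. Instances for Theorem 1

Take two components and two actions, where action $m$ earns $s^m$.

Suppose first that both components move to state $1$ and stay there, and that $\beta\ge1/2$. Then $J^*=Z^*=H$. In (2), each component has mass $\beta\ge1/2$ in state $1$. Each action can be used with probability $1/2$ and paired entirely with that mass, so $Z_0=1+H$.

Suppose instead that both components alternate between $0$ and $1$. Then $J^*=Z^*=\beta/(1-\beta^2)$. In (2), each component has mass $\beta/(1+\beta)<1/2$ in state $1$. All of it can be paired with the component's own action, so $Z_0=2J^*$.

### EC.2.2. Instance for Theorem 2

Take $n$ components and $n$ actions, where action $m$ earns $s^m$. In every period, each component moves to state $1$ with probability $1-\delta$ and to state $0$ otherwise. This is a $\delta$-noisy restless bandit. Assume that $n\beta(1-\delta)\ge1$.

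We always have $g(u)\le1$. Equality is possible whenever each component has mass at least $1/n$ in state $1$: take $A_a=1/n$ and pair action $m$ with state $1$ of component $m$. That mass is $\beta(1-\delta)$ in (2), and it is $1-\delta$ in (1) from period 2 on. An actual policy earns $1$ in a period exactly when it selects a component in state $1$. Hence
$$Z_0=1+H,\qquad Z_1=Z^*=H,\qquad J^*=H(1-\delta^n),$$
and $(Z_0-Z^*)/(Z^*-J^*)=1/(H\delta^n)$.

Duplicating actions, or adding components with zero rewards, gives any $M$ and $N$ with $\min(M,N)=n$.

### EC.2.3. Instances for Theorem 3

Assume that $2\beta(1-\delta)\ge1$, and use $2n$ components with the transitions of Section EC.2.2. In both instances below, $\gamma=1$, and the same pairing gives $Z_0=n(1+H)$ and $Z^*=nH$.

First, divide the components into two groups of $n$, and let action $j\in\{1,2\}$ earn the number of ones in group $j$. A constant policy shows that $Z^*-J^*\le n\delta H$, while $Z_0-Z^*=n$ and $N=2$. Letting $n\to\infty$, the coefficient $7/\delta$ of $(Z^*-J^*)/H$ cannot be reduced below $1/\delta$, whatever additive term independent of $M$ is allowed.

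Second, divide the components into $n$ pairs. An action selects one component from each pair and earns the number of selected ones. Now $N=2^n$ and $Z^*-J^*=n\delta^2H$, so
$$Z_0-Z^*-\frac7{\delta H}(Z^*-J^*)=(1-7\delta)\log_2N.$$
For $\delta<1/7$, an additive term of order $\ln N$ is therefore necessary.

### EC.2.4. Instance for Theorem 4

Take $M=3K$ arms, of which exactly $K$ are activated in each period. An active arm earns its state, and every arm keeps its state with probability $3/4$. Thus $\delta=1/4$, the width is at most $K+\ln2$, and $N\le8^K$. Assume that $\beta\ge2/3$.

Let $\alpha_t$ be the probability that an arm is in state $1$ at time $t$. Then $\alpha_1=0$, $\alpha_2=1/4$, and $\alpha_t\ge3/8$ for $t\ge3$. If every arm has mass $\alpha$ in state $1$, the largest value of $g(u)$ is $\min(K,3K\alpha)$, attained with $A$ uniform. Hence
$$Z^*=KH-\beta K/4.$$

In the stationary part of the problem defining $Z_1$, each arm has mass at least $(1-\beta)/4+3\beta/8\ge1/3$ in state $1$. Hence $Z_1=KH$.

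Let $Y_t$ be binomial with parameters $3K$ and $\alpha_t$. An optimal policy earns $\mathbb E\min(K,Y_t)$ in period $t$. Its shortfall from the fluid reward is $\mathbb E(Y_2-K)^+$ at $t=2$, and $\mathbb E(K-Y_t)^+$ for $t\ge3$. Since $|\alpha_t-1/3|\ge1/24$, Hoeffding's inequality bounds each shortfall by $2Ke^{-K/96}$. Therefore $0<Z^*-J^*\le2KHe^{-K/96}$, and
$$\frac{Z_1-Z^*}{Z^*-J^*}\ \ge\ \frac{e^{K/96}}{12H}\ \ge\ \frac{N^{1/200}}{12H}.$$
So the factor in Theorem 4 must grow exponentially in the width, and polynomially in the number of actions.
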